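# FINDING AND CERTIFYING THE LEAST NORM SOLUTION OF A LINEAR PROGRAM WITH $O(mn)$ EXACT PROJECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quadratic perturbation of a solvable linear program yields the least 2-norm solution once the perturbation parameter is below an unknown threshold. Lucidi gave a criterion for recognizing this event when the active constraints are linearly independent. We give a necessary and sufficient criterion that assumes only feasibility and that supplies the next parameter whenever it fails. It uses at most three exact projections on the feasible set and two ratio tests.

For arbitrary real data with $m$ inequality constraints and $n$ nonnegative variables, a suitable update certifies the least norm solution, or unboundedness, after at most $mn+n+1$ failures. Every monotone, locally bounded update rule with a fixed starting value fails at least $mn-m+1$ times on some problem. These bounds count trials in exact arithmetic, not the work of computing the projections.

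AMS (MOS) Subject Classifications: 90C05, 90C20, 90C31

Key Words: Linear programming, Least norm solution, Exact regularization, Degeneracy

## SIGNIFICANCE AND EXPLANATION

The smallest solution of a linear program can be found by trying a sequence of quadratic programs. We show how to choose the trials so that their number is bounded by the size of the problem alone, however degenerate or badly scaled the data are.

## 1. INTRODUCTION

Quadratic perturbation makes large sparse linear programs accessible to iterative methods such as successive overrelaxation (SOR). Suppose that the program

$$\text{Max } c^Tx\quad\text{s.t.}\quad x\in X=\{x\in R^n: Ax\le b,\ x\ge 0\},\qquad A\in R^{m\times n},\tag{1}$$

is solvable. Then the minimizer of $\frac{\varepsilon}{2}x^Tx-c^Tx$ on $X$ is its least norm solution for every positive $\varepsilon$ below a threshold $\varepsilon^*$ [1], [2]. To use this fact one must recognize a good $\varepsilon$, and one must reach it.

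Lucidi [3, Theorem 2] addressed recognition by comparing the multipliers for two values of $\varepsilon$. His condition is sufficient, and it is necessary if the active gradients are linearly independent at the solution. A refined criterion and, under suitable assumptions, a finite algorithm appear in [4].

Friedlander and Tseng [5] characterized the threshold by a Lagrange multiplier, and González-Sanz and Nutz [6] gave an exact formula for it on polytopes. Both descriptions involve the unknown solution. Reducing $\varepsilon$ by a fixed factor, as in [3], takes about $\log(1/\varepsilon^*)$ trials, which is unbounded already for $m=n=1$. One can instead follow the solution path piece by piece, but closely related paths have exponentially many pieces [7].

In this paper we remove the regularity assumption and bound the number of trials. Assume that (1) is feasible and that projections are computed exactly. Let $\nu$ be the number of nonzero entries of $A$.

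* Our test is necessary and sufficient at every $\varepsilon$. On failure it returns a number $\tau$, and the next parameter is $\varepsilon=\tau^{-r}$, where $r\ge2$ is a fixed integer (Theorem 1).
* Starting from any $\varepsilon\le 1/2$, the test fails at most
$$L_r=(\nu+n+1)\bigl(1+4\log_r(6n+6)\bigr)\tag{2}$$
times (Theorem 2). For $r=6n+6$ this is $5(\nu+n+1)$. For large $r$ there are at most $\nu+n+1\le mn+n+1$ failures.
* No monotone, locally bounded rule with a fixed starting value can guarantee fewer than $mn-m+1$ failures (Theorem 3). Our rule belongs to this class, so the best guarantee in the class is $(1+o(1))mn$ as $m,n\to\infty$.

Two ingredients have clear precedents. The acceptance part of the test is the fixed point property of the proximal method [8], written in dual variables. The upper bound uses a counting lemma, which is a nonlinear relative of Goemans' lemma on geometric sequences of subset sums (see [9], [10]) and a quantitative relative of Abhyankar's inequality for valuations [11]. The closest argument we know is the $O((m+n)^2\log(m+n))$ bound on dissociated sets of minors, obtained by polynomial counting in the strongly polynomial algorithm of OpenAI (2026), as reported in [12, (4.3)]. We claim no novelty for that device. The version with digits in base $r$ used here gives the leading constant one.

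Our contribution is the value returned on failure, together with the matching bounds on the number of trials. We do not claim a new bound on the arithmetic complexity of linear programming, for which see [12].

Section 2 studies projections on $X$. Section 3 contains the criterion and the bound on its failures. Section 4 gives two algorithms and the lower bound.

As for notation, $\|\cdot\|$ is the 2-norm and $p_2(z,X)$ is the point of $X$ nearest to $z$. The possibly empty solution set of (1) is $\bar X$. We write $X=\{x:Gx\le h\}$, where $G=\binom{A}{-I}$ and $h=\binom b0$. Row $i$ of $G$ is $G_i$, and $G_B$ consists of the rows indexed by $B$. Throughout, $m,n\ge1$ and $X\ne\emptyset$, and zero rows of $A$ have been deleted. We work with $t=1/\varepsilon$, so that the perturbed program has the solution

$$x(t)=p_2(tc,X).$$

## 2. PROJECTIONS ON THE FEASIBLE SET

A point $x\in X$ equals $p_2(z,X)$ if and only if

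$$(z-x)^T(y-x)\le0\quad\text{for all }y\in X.\tag{3}$$

Consequently, the projections $x,x'$ of $z,z'$ satisfy

$$\|x-x'\|^2\le (z-z')^T(x-x').\tag{4}$$

The dual of the projection problem is

$$\text{Min }\ \tfrac12\|z-G^T\mu\|^2+h^T\mu\quad\text{s.t.}\quad\mu\ge0.\tag{5}$$

It is solvable, and its solutions are characterized by

$$x=z-G^T\mu\in X,\qquad \mu\ge0,\qquad \mu^T(h-Gx)=0.\tag{6}$$

Each of them gives $x=p_2(z,X)$.

We first note that exact projections can be obtained from finitely many SOR sweeps without any regularity assumption. Luo and Tseng [13] proved that projected SOR, with relaxation factor in $(0,2)$, converges to a solution of every solvable linear complementarity problem whose matrix is symmetric positive semidefinite with positive diagonal. This covers (6), whose matrix is $GG^T$. We add a termination step of the kind used by Ye [14].

**PROPOSITION 1.** Let $\mu^k$ converge to a solution of (5). For $j=0,\dots,m+n$, let $S$ index $j$ largest components of $\mu^k$, and project $\mu^k$ on the affine set

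$$M_S=\{\mu:\ \mu_i=0\ (i\notin S),\ \ G_S(z-G^T\mu)=h_S\}$$

if that set is nonempty. For all large $k$, one of these projections satisfies (6).

**PROOF.** Let $\mu^*$ be the limit and $S$ its support. For large $k$ this $S$ is among the sets tried. Since $\mu^*\in M_S$, the projections on $M_S$ tend to $\mu^*$, and so they are eventually nonnegative.

If $\mu\in M_S$, then $G_SG_S^T(\mu-\mu^*)_S=0$, and therefore $G^T\mu=G^T\mu^*$. The remaining conditions in (6) follow. □

We next describe the path $x(t)$. Call $B\subseteq\{1,\dots,m+n\}$ a *basis* if the rows of $G_B$ are linearly independent. The empty set is allowed. Put

$$\mu_B(t)=(G_BG_B^T)^{-1}(tG_Bc-h_B),\qquad x_B(t)=tc-G_B^T\mu_B(t),$$

$$J_B=\{t\ge0:\ \mu_B(t)\ge0,\ Gx_B(t)\le h\}.$$

The set $J_B$ is a closed interval, and by (6) the path $x(t)$ agrees on it with the affine function $x_B(t)$.

Every $t\ge0$ belongs to some $J_B$. Indeed, by (6) and Carathéodory's theorem, $tc-x(t)$ is a nonnegative combination of independent active rows $G_B$. The equation $G_Bx(t)=h_B$ then identifies the coefficients as $\mu_B(t)$.

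A *critical value* is the right endpoint of a nonempty bounded interval $J_B$. For a polynomial $f$, let $|f|$ be the sum of the absolute values of its coefficients. Note that $|fg|\le|f||g|$.

**LEMMA 1.** There is a vector $\zeta\in R^K$ such that every critical value has the form $f(\zeta)/g(\zeta)$, where $g(\zeta)\neq0$ and $f,g$ are integer polynomials of degree at most $D$ with $|f|,|g|\le H$. One may take:

a) for arbitrary real data, $K=\nu+n$, $D=2n+2$ and $H=(n+1)^{2n+2}$;

b) if $A$ has integer entries of absolute value at most $a$, $K=m+n$, $D=1$ and $H=((n+1)a)^{2n+2}$.

**PROOF.** A critical value is the zero of a nonconstant affine function of $t$. This function is either a component of $\mu_B(t)$ or one of the functions $G_jx_B(t)-h_j$.

Let $\Delta=\det(G_BG_B^T)>0$. By Cramer's rule, each component of $\Delta\mu_B(t)$ is the determinant of $G_BG_B^T$ with one column replaced by $tG_Bc-h_B$. By the Schur complement formula,

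$$\Delta\,(G_jx_B(t)-h_j)=\det\begin{pmatrix}G_BG_B^T& tG_Bc-h_B\\ G_jG_B^T& tG_jc-h_j\end{pmatrix}.$$

In both cases, linearity in the distinguished column gives an expression $tg-f$. Here $f$ and $g$ are determinants of order at most $n+1$, with entries of the forms $G_iG_j^T$, $G_ic$ and $h_i$.

a) Positive scaling of the constraints does not change $J_B$. We may therefore assume that one entry in each row of $A$ is $\pm1$. Let $\zeta$ list the other $\nu-m$ nonzero entries of $A$ and all entries of $b$ and $c$. Each entry of the determinants is then an integer polynomial in $\zeta$, of degree at most 2 and with $|\cdot|\le n$. Hence $f$ and $g$ have degree at most $2n+2$, and $|f|,|g|\le(n+1)!\,n^{n+1}\le H$.

b) Take $\zeta=(b,c)$, without scaling. Only the distinguished column depends on $\zeta$, and it does so linearly. Each entry has $|\cdot|\le na^2$, and $(n+1)!\,(na^2)^{n+1}\le H$. □

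The next lemma shows that few numbers of this form can lie on widely separated scales.

**LEMMA 2.** Let $r\ge2$ and $K,D,H\ge1$ be integers, and let $\zeta\in R^K$. For $k=1,\dots,L$ let $\sigma_k=f_k(\zeta)/g_k(\zeta)$, with $f_k,g_k$ as in the first sentence of Lemma 1. If $\sigma_1\ge2$ and $\sigma_{k+1}\ge\sigma_k^r$ for $k<L$, then

$$L\le (K+1)\bigl(1+2\log_r(8D)\bigr)+2\log_r\log_2(8H).\tag{7}$$

**PROOF.** For $\alpha\in\{0,\dots,r-1\}^L$ put $\sigma^\alpha=\prod_k\sigma_k^{\alpha_k}$. Order these $r^L$ numbers according to the integer $\sum_k\alpha_kr^{k-1}$. The ratio of two consecutive ones is, for some $k$,

$$\frac{\sigma_k}{\prod_{j<k}\sigma_j^{r-1}}=\sigma_1\prod_{j<k}\frac{\sigma_{j+1}}{\sigma_j^{r}}\ge2.$$

Each number thus exceeds the sum of its predecessors, so all $2^{r^L}$ subset sums are distinct.

Define the polynomials

$$P_\alpha=\prod_kf_k^{\alpha_k}g_k^{\,r-1-\alpha_k}.$$

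We have $P_\alpha(\zeta)=\sigma^\alpha\prod_kg_k(\zeta)^{r-1}$, and the last product is nonzero and independent of $\alpha$. Therefore the $2^{r^L}$ subset sums of the $P_\alpha$ are distinct polynomials.

Put $E=L(r-1)$. Each such sum has degree at most $DE$, so it is determined by $\binom{K+DE}{K}$ integer coefficients. These have absolute value at most $r^LH^E\le(2H)^E$, because $r\le 2^{r-1}$. Each coefficient consequently has at most $2(2H)^E+1\le(8H)^E$ possible values. With $\ell=\log_2(8H)$ and $N=K+1$, counting gives

$$r^L\le \ell E\binom{K+DE}{K}\le \ell N\binom{K+DE}{N}.\tag{8}$$

If $L\le N$, then (7) holds. Otherwise write $L=N(1+u)$ with $u>0$. Now $K+DE\le DLr$, and (8) yields

$$r^{N(1+u)}\le \ell N\bigl(eDr(1+u)\bigr)^N.$$

Take $N$-th roots, and use $eN^{1/N}<4$ and $1+u\le2\cdot2^{u/2}\le 2r^{u/2}$. This gives $r^{u/2}\le8D\,\ell^{1/N}$. Hence $Nu\le2N\log_r(8D)+2\log_r\ell$, which is (7). □

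**PROPOSITION 2.** Let $r\geq2$ be an integer. Let $\sigma_1,\dots,\sigma_L$ be critical values with $\sigma_1\ge2$ and $\sigma_{k+1}\ge\sigma_k^r$ for $k<L$. Then $L\le L_r$. If $A$ has integer entries of absolute value at most $a$, then also

$$L\le7(m+n+1)+2\log_2\bigl(3+(2n+2)\log_2((n+1)a)\bigr).\tag{9}$$

**PROOF.** With the values in Lemma 1 a), $\log_2(8H)\le3+2n(n+1)\le D^2$. The last term of (7) is thus at most $4\log_rD\le2(K+1)\log_rD$, and

$$L\le(K+1)\bigl(1+2\log_r(8D^2)\bigr).$$

Since $8D^2\le(6n+6)^2$, this gives $L\le L_r$.

The sequence also satisfies $\sigma_{k+1}\ge\sigma_k^2$. So Lemma 1 b), together with Lemma 2 for the exponent 2, gives (9). □

## 3. A CRITERION FOR THE LEAST NORM SOLUTION

We begin with a known property of the path [2].

**LEMMA 3.** If $x(t)\in\bar X$, then $x(s)=p_2(0,\bar X)$ for all $s\ge t$.

**PROOF.** Put $x=x(t)$ and consider (3) with $z=tc$. For $y\in\bar X$ it reads $-x^T(y-x)\le0$, so $x=p_2(0,\bar X)$. For $y\in X$, adding $(s-t)c^T(y-x)\le0$ to it shows that $x(s)=x$. □

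When $\bar X\neq\emptyset$, let $t^*$ be the least $t\ge0$ with $x(t)\in\bar X$. It exists by the result of [1], [2] quoted in section 1 and the continuity of $x(\cdot)$.

Fix $\theta\in(0,1)$. Given $t>0$, put $\bar t=t/\theta$. The *test at $t$* has two steps.

**Step 1.** Let $\tilde\mu$ be any solution of (5) with $z=tc$. Let $\hat\mu$ be any solution of (5) with $z=\bar tc$ and with the bound $\mu\ge0$ replaced by $\mu\ge\tilde\mu$. Put

$$\tilde x=tc-G^T\tilde\mu=x(t),\qquad\hat x=\bar tc-G^T\hat\mu.$$

If $\hat x=\tilde x$, the test *accepts*.

**Step 2.** Otherwise compute $\bar x=x(\bar t)$ and set

$$q=\frac{\bar x-\tilde x}{\bar t-t},\qquad d=\hat x-\tilde x,$$

$$\tau'=t+\min_{i:\,G_iq>0}\frac{h_i-G_i\tilde x}{G_iq},\qquad
\tau''=\begin{cases}t+\dfrac{(\tilde x-tc)^Td}{(c-q)^Td}&\text{if }(c-q)^Td>0,\\[2mm] \infty&\text{otherwise,}\end{cases}$$

$$\tau(t)=\max\{\bar t,\ \min\{\tau',\tau''\}\}.\tag{10}$$

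An empty minimum is $\infty$. The test *fails* if it reaches Step 2 and $\tau(t)<\infty$.

**THEOREM 1.** Let (1) be feasible and let $t>0$. The test is well defined, and the following hold.

a) It accepts if and only if $\bar X\ne\emptyset$ and $x(t)=p_2(0,\bar X)$. In that case $(\hat\mu-\tilde\mu)/(\bar t-t)$ solves the dual linear program $\min\{h^T\lambda: G^T\lambda=c,\ \lambda\ge0\}$.

b) If it does not accept and $\tau(t)=\infty$, then $Gq\le0$ and $c^Tq>0$. Thus (1) is unbounded.

c) If it fails, then $\sup J_B\le\tau(t)$ for every basis $B$ with $t\in J_B$. In particular, $[t,\tau(t)]$ contains a critical value.

**PROOF.** Substitute $\mu=\tilde\mu+\delta$ in the second problem of Step 1. Up to an additive constant, it becomes (5) in the variable $\delta\ge0$, with $z=\tilde x+(\bar t-t)c$. Hence $\hat\mu$ exists and

$$\hat x=p_2\bigl(\tilde x+(\bar t-t)c,\ X\bigr).\tag{11}$$

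a) By (3) and (11), $\hat x=\tilde x$ if and only if $c^T(y-\tilde x)\le0$ for all $y\in X$. Lemma 3 now gives the equivalence.

On acceptance, condition (6) for $\delta=\hat\mu-\tilde\mu$ reads

$$G^T\delta=(\bar t-t)c,\qquad\delta\ge0,\qquad\delta^T(h-G\tilde x)=0.$$

So $\delta/(\bar t-t)$ is dual feasible and complementary to $\tilde x$.

b) By (4), (11) and $p_2(\tilde x,X)=\tilde x$, we have

$$c^Tq\ge\|q\|^2,\qquad c^Td\ge\frac{\|d\|^2}{\bar t-t}>0\tag{12}$$

whenever Step 2 is reached. If $\tau(t)=\infty$, then $\tau'=\tau''=\infty$. From $\tau'=\infty$ we get $Gq\le0$. From $\tau''=\infty$ and $c^Td>0$ we get $q\ne0$. Hence $c^Tq>0$.

c) Let $t\in J_B$ and $\sigma=\sup J_B$, possibly infinite. If $\sigma\le\bar t$, then $\sigma\le\tau(t)$ by (10). Otherwise both $t$ and $\bar t$ lie in $J_B$, and so

$$x(s)=\tilde x+(s-t)q\qquad\text{for }t\le s<\sigma.$$

Fix $s\in(t,\sigma)$. Feasibility of $x(s)$ gives $s\le\tau'$. Put

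$$v=sc-x(s)=tc-\tilde x+(s-t)(c-q).$$

Apply (3) with $z=sc$. The choices $y=x(s\pm\eta)$, with $\eta>0$ small, give $v^Tq=0$. The choice $y=\hat x$ gives $v^T(d-(s-t)q)\le0$. Hence $v^Td\le0$, that is,

$$(s-t)(c-q)^Td\le(\tilde x-tc)^Td.$$

Thus $s\le\tau''$. Letting $s\uparrow\sigma$ we obtain $\sigma\le\tau(t)$.

In either case $\sigma$ is finite, so it is a critical value in $[t,\tau(t)]$. □

**REMARK.** The multipliers used in [3] are $\varepsilon\mu$. The multiplier inequalities of [3, Theorem 2] therefore say that $\bar\mu\ge\tilde\mu$, where $\bar\mu$ solves (5) for $z=\bar tc$.

Part a) contains that theorem. If $\bar x=\tilde x$ and $\bar\mu\ge\tilde\mu$, we may take $\hat\mu=\bar\mu$, and the test accepts. Conversely, on acceptance $\hat\mu$ satisfies (6) for $z=\bar tc$. Under linear independence the multiplier is unique, so $\bar\mu=\hat\mu\ge\tilde\mu$.

Without linear independence the unmodified condition is not necessary. Maximize $x$ subject to $x\le1$, $x\le1$, $x\ge0$. For $t>1$ the point $x(t)=1$ is optimal, yet $\tilde\mu=(t-1,0,0)$ and $\bar\mu=(0,\bar t-1,0)$ violate the inequality.

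We now come to the main result.

**THEOREM 2.** Let (1) be feasible, with arbitrary real data, and let $r\ge2$ be an integer. Suppose that the test fails at $t_1,\dots,t_L$, where $t_1\ge2$ and $t_{k+1}\ge\tau(t_k)^r$ for $k<L$. Then

$$L\le L_r=(\nu+n+1)\bigl(1+4\log_r(6n+6)\bigr).$$

In particular:

i) if $r=2$, then $L=O((\nu+n)\log(n+1))$;

ii) if $r\ge6n+6$, then $L\le5(\nu+n+1)$;

iii) if $r>(6n+6)^{4(\nu+n+1)}$, then $L\le\nu+n+1\le mn+n+1$.

If $A$ has integer entries of absolute value at most $a$, then (9) holds as well. In that case $L=O(m+n+\log\log(a+2))$ for every $r\ge 2$ and all real $b,c$.

**PROOF.** By Theorem 1 c), there are critical values $\sigma_k\in[t_k,\tau(t_k)]$. They satisfy $\sigma_1\ge2$ and

$$\sigma_{k+1}\ge t_{k+1}\ge\tau(t_k)^r\ge\sigma_k^r.$$

Proposition 2 gives both bounds, and i) and ii) follow at once. In case iii), $L_r<\nu+n+2$, and $L$ is an integer. □

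## 4. ALGORITHMS FOR LINEAR PROGRAMMING

**ALGORITHM I**

Choose $\theta\in(0,1)$, $t_1\ge2$ and an integer $r\ge2$. For $k=1,2,\dots$, perform the test at $t_k$. If it fails, set $t_{k+1}=\tau(t_k)^r$. Otherwise stop.

Theorems 1 and 2 give the following result.

**PROPOSITION 3.** If (1) is feasible, Algorithm I stops after at most $L_r+1$ tests. It returns either $p_2(0,\bar X)$ together with an optimal dual solution, or a feasible ray on which $c^Tx$ is unbounded. □

Each stage uses at most three exact projections on $X$, which Proposition 1 can supply, and $O(\nu+n+\log r)$ other arithmetic operations. No basis is needed outside the projections.

Algorithm I may choose $\varepsilon$ far below $\varepsilon^*$, and this can slow SOR down. The next algorithm limits the excess, at the cost of linear algebra with a basis.

**ALGORITHM II**

Choose $\theta\in(0,1)$, $t_1\ge2$ and a real $\rho>1$. For $k=1,2,\dots$:

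Step 1: Perform Step 1 of the test at $t_k$. Stop if it accepts.

Step 2: By Carathéodory reduction of $\tilde\mu$, find a basis $B$ with $t_k\in J_B$. Compute $\sigma_k=\sup J_B$ by a ratio test.

Step 3: If $\sigma_k=\infty$, stop and declare (1) unbounded. Otherwise set $t_{k+1}=\sigma_k^\rho$.

**PROPOSITION 4.** If (1) is feasible, Algorithm II stops with a correct answer after at most $\lceil1/\log_2\rho\rceil\,L_2$ updates. If $\bar X\ne\emptyset$, then $t_k\le\max\{t_1,(t^*)^\rho\}$ for all $k$.

**PROOF.** Let $j=\lceil1/\log_2\rho\rceil$, so that $\rho^j\ge2$. The finite $\sigma_k$ are critical values with $\sigma_1\ge2$ and $\sigma_{k+1}\ge\sigma_k^\rho$. Proposition 2 with $r=2$ therefore applies to $\sigma_1,\sigma_{1+j},\sigma_{1+2j},\dots$. This bounds the number of updates by $jL_2$.

Suppose that $\bar X\ne\emptyset$ and that the test does not accept at $t_k$. Then $t_k<t^*$. If $\sigma_k>t^*$, the affine function $x_B$ equals $p_2(0,\bar X)$ on $(t^*,\sigma_k)$, and hence everywhere. This would make $x(t_k)$ optimal. So $\sigma_k\le t^*$, which proves the bound on $t_{k+1}$.

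It also follows that $\sigma_k=\infty$ can occur only if $\bar X=\emptyset$, in which case the feasible program (1) is unbounded. □

Finally we show that the count in Theorem 2 iii) is asymptotically the best possible. Some restriction on the competing rules is needed, because a rule could solve (1) by other means and then output $t^*$. We exclude rules that can make arbitrarily large jumps in response to arbitrarily small changes of the data and of the current parameter.

Fix $m$, $n$ and $t_1\ge2$. Let $\mathcal D$ be the set of data $w=(A,b,c)$ for which $A$ has no zero row, $X$ is bounded, and $Gx<h$ has a solution. A subscript $w$ indicates dependence on the data. Put

$$U=\{(w,t):\ w\in\mathcal D,\ t\ge t_1,\ x_w(t)\notin\bar X_w\}.$$

A *monotone rule* produces, for each $w\in\mathcal D$, numbers $t_1\le t_2\le\cdots$, and continues at least as long as $(w,t_k)\in U$. The rule is *locally bounded* if

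$$t_{k+1}\le\Phi(w,t_k)\qquad\text{whenever }(w,t_k)\in U,$$

for some function $\Phi:U\to R$ that is bounded above near each point of $U$. Such a rule may use all the data, the whole history and unlimited computation. No restriction is placed on the growth of $\Phi$.

**THEOREM 3.**

a) Algorithms I and II are monotone, locally bounded rules.

b) For every monotone, locally bounded rule with the fixed starting value $t_1$, there is $w\in\mathcal D$ such that none of the points $x_w(t_k)$, $1\le k\le m(n-1)+1$, is optimal.

**PROOF.** We first record three continuity facts at a point $w\in\mathcal D$.

*The set $\mathcal D$ is open, and the feasible sets are uniformly bounded near $w$.* Nonzero rows and strict feasibility persist under small changes of the data. If uniform boundedness failed, normalizing an unbounded sequence of feasible points would give $y\ne0$ with $G_wy\le0$. This contradicts the boundedness of $X_w$.

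*The projection $p_2(z,X_w)$ is continuous in $(w,z)$.* Along a sequence converging to $(w,z)$ the projections are bounded, and any limit point $x$ lies in $X_w$. A strictly feasible $y\in X_w$ is eventually feasible along the sequence, so $\|x-z\|\le\|y-z\|$. Such points $y$ are dense in $X_w$, and hence $x=p_2(z,X_w)$.

*If $x_w(t)$ is not optimal, the same holds for nearby $(w,t)$.* By density, some strictly feasible point has a strictly larger objective value than $x_w(t)$. Both strict inequalities persist.

a) Monotonicity is clear. On $U$ the vectors $\tilde x,q,d$ are continuous in $(w,t)$, by (11) and the second fact. Near a point where $q\ne0$, the number $\tau'\le t+\operatorname{diam}(X_w)/\|q\|$ is bounded. Near a point where $q=0$, we have $(c-q)^Td>0$ by (12), so $\tau''$ is continuous.

Thus $\tau$ is locally bounded on $U$. Take $\Phi=\tau^r$ for Algorithm I. For Algorithm II, Theorem 1 c) allows $\Phi=\tau^\rho$.

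b) Say that a nonempty open set $V\subseteq\mathcal D$ *forces $k$ failures* if there is a number $T$ such that, for every $w\in V$, the rule produces $t_1,\dots,t_k\le T$ and $x_w(T)$ is not optimal. By Lemma 3, none of $x_w(t_1),\dots,x_w(t_k)$ is then optimal.

Start with $c=(1,\dots,1)^T$ and let all $m$ constraints be $c^Tx\le\gamma$, where $\gamma>nt_1$. These data $w$ lie in $\mathcal D$, and $x_w(t_1)=t_1c$ is not optimal. So a neighborhood $V$ of $w$ forces one failure. We shall modify the rows one at a time, keeping $w$ in $V$ and shrinking $V$. Each row will force $n-1$ further failures.

*The invariant.* When row $j$ is treated, let $Q$ be the polyhedron defined by $x\ge0$ and the rows before $j$. There will be a number $\gamma$ and affine functions $s_1,\dots,s_n$ on $R^n$ with the following properties.

1. On the hyperplane $c^Tx=\gamma$, the $s_i$ are the barycentric coordinates of an $(n-1)$-simplex $F$.
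2. $Q\subseteq\{x:s(x)\ge0\}$, and these two sets agree in a neighborhood of $F$.
3. The rows after $j$ are $c^Tx\le\gamma$, and row $j$ is
$$c^Tx+\sum_i\delta_is_i(x)\le\gamma,\tag{13}$$
where $\delta\ge0$ and $S=\{i:\delta_i=0\}$ is nonempty.

The treatment of each row begins with $\delta=0$. For $j=1$ take $s_i(x)=x_i/\gamma$. Properties 1–3 imply that the optimal value is $\gamma$ and that

$$\bar X_w=\{x\in F:\ s_i(x)=0\text{ for }i\notin S\}.\tag{14}$$

*Forcing one more failure.* Suppose that $|S|\ge2$, that $w\in V$, and that $V$ forces $k$ failures with the bound $T$. By Lemma 3, $V\times[t_1,T]\subseteq U$. By compactness of $[t_1,T]$, there are an open neighborhood $V'\subseteq V$ of $w$ and a number $T'\ge T$ such that $\Phi\le T'$ on $V'\times[t_1,T]$. Thus $t_{k+1}\le T'$ for all data in $V'$.

Enlarge $T'$ so that $x_w(T')$ is optimal for the current $w$. Its barycentric coordinates sum to one, so by (14) there is $i\in S$ with $s_i(x_w(T'))>0$.

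Raise $\delta_i$ from zero to a small positive number, and call the new data $w'$. If the change is small enough, then $w'\in V'$ and $s_i(x_{w'}(T'))>0$. The invariant holds with $S\setminus\{i\}$ in place of $S$, so (14) shows that $x_{w'}(T')$ is not optimal for $w'$.

By the third continuity fact, a neighborhood of $w'$ inside $V'$ forces $k+1$ failures. We take this neighborhood as the new $V$, and $w'$ as the new $w$. The step can be carried out $n-1$ times for row $j$.

*Passing to the next row.* Suppose that $S=\{i_0\}$ and $j<m$. Let $v$ be the vertex of $F$ with $s_{i_0}(v)=1$. Define

$$\phi_i=\delta_is_i\quad(i\ne i_0),\qquad \phi_{i_0}(x)=\gamma-c^Tx-\sum_{i\ne i_0}\delta_is_i(x).$$

Then $\sum_i\phi_i(x)=\gamma-c^Tx$. The affine map $\phi:R^n\to R^n$ has $v$ as its only zero, so it is bijective.

Let $Q'$ be the set of points of $Q$ that satisfy (13). It is contained in $\{x:\phi(x)\ge0\}$. The two sets agree near $v$, by property 2 and $s_{i_0}(v)>0$. For small $\eta>0$, the simplex

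$$F'=\Bigl\{x:\ \phi(x)\ge0,\ \sum_i\phi_i(x)=\eta\Bigr\}$$

lies in an open neighborhood of $v$ on which they agree.

Lower the right-hand sides of the rows after $j$ from $\gamma$ to $\gamma-\eta$, with $\eta$ also small enough that the data remain in $V$. The invariant now holds for row $j+1$ with $\delta=0$ and with $Q'$, $F'$, $\gamma-\eta$, $\phi/\eta$ in place of $Q$, $F$, $\gamma$, $s$.

After all $m$ rows have been treated, a nonempty open set forces $1+m(n-1)$ failures. □

**COROLLARY 1.** Among monotone, locally bounded rules with a fixed starting value $t_1\ge2$, the least possible worst-case number of nonoptimal trials on $\mathcal D$ lies between $mn-m+1$ and $mn+n+1$.

**PROOF.** The lower bound is Theorem 3 b). For the upper bound, take Algorithm I with $r>(6n+6)^{4(mn+n+1)}$. It belongs to the class by Theorem 3 a). On $\mathcal D$ every nonoptimal trial is a failure, by Theorem 1, so Theorem 2 iii) applies. □

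**REMARK.** We do not know whether the logarithmic factor in Theorem 2 i) is necessary for $r=2$.
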